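\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[defn]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\oP}{o_{\P}}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poiss}{Poiss}

\title{\textsc{The optimal error count for matching points on fractional Brownian terrain, and a transition for the ERAP at Hurst exponent $1/2$}}
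\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We shift $n$ independent uniform points of $[0,1]^d$ by $\varepsilon_n$ times an isotropic fractional Brownian vector field of Hurst exponent $H\in(0,1)$, add independent Gaussian noise of size $\sigma_n$, and erase the labels. Let $\varrho_n=\max(\varepsilon_n^{1/(1-H)},\sigma_n)$. We prove that all points can be identified if and only if $n^2\varrho_n^d\to0$, and all but $o(n)$ of them if and only if $n\varrho_n^d\to0$. Throughout the latter regime we find the smallest possible number of errors, with its sharp constant and its Poissonian limit at the critical scale. One polynomial-time rule, which knows none of $H,\varepsilon_n,\sigma_n$, attains it, even when the shifts exceed the spacing of the points by a power of $n$. For $d\ge2$, without noise and at the critical scale, the usual least-squares assignment is optimal if $H<1/2$ and mismatches all but $o(n)$ points if $H>1/2$.
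\end{abstract}

\section{Introduction and model definition}

\paragraph{Shifts induced by terrain.}
D'Achille, Levillain, Moyal and Schlather \cite{DLMS} study the identification of $n$ indistinguishable objects in two consecutive satellite images. In their \emph{Quarck model}, points on a line receive independent shifts of size $\varepsilon_n$, and the number of consecutive swaps is asymptotically Poisson when $\varepsilon_n$ is of order $n^{-2}$. Their simulations on elevation maps depart from this prediction, which they attribute to nearby objects having similar heights. They ask for a model with correlated shifts, and for a treatment of the noisy two-dimensional case.

We take the shifts from the classical model of relief, the fractional Brownian field \cite{Man}, with one independent copy for each coordinate. For uniform points in any dimension, we determine how many errors the best method makes whenever this number is $o(n)$, and we give such a method.

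\paragraph{Particle tracking and the assignment problem.}
The standard way to track particles is to minimise the sum of squared displacements, that is, to solve a quadratic \emph{Euclidean Random Assignment Problem} (ERAP). The inference problem was studied in statistical physics by Chertkov et al.~\cite{CKKVZ}. For independent Gaussian shifts, Kunisky--Niles-Weed \cite{KNW} found when the ERAP makes no errors or $o(n)$ errors, and Wang--Wu--Xu--Yolou \cite{WWXY} proved lower bounds for arbitrary methods. Schwengber--Oliveira \cite{SO} showed that, for a large class of independent shifts of size $\sigma$ in fixed dimension, the optimal number of errors has order $n^2\sigma^d\wedge n$. They showed that the ERAP attains this order for sub-Gaussian shifts, and conjectured a sharp constant for it. Fan--Wee--Yang \cite{FWY} describe the posterior in dimension one when the shifts are comparable to the spacing.

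In these works the shifts are independent, and in fixed dimension almost all points can be identified only if they move much less than the spacing $n^{-1/d}$. Correlated shifts behave differently. A point may travel past polynomially many others and remain identifiable, because its neighbours travel with it. The difficulty is to exploit this when the terrain is so rough that no neighbourhood which moves almost rigidly has enough points to be recognised in the whole image.

\paragraph{Model.}
Fix $d\ge1$ and $H\in(0,1)$. Let $Z=(Z^1,\dots,Z^d)$, where the $Z^a$ are independent continuous centred Gaussian fields on $\R^d$ with $Z^a(0)=0$ and $\E[(Z^a(x)-Z^a(y))^2]=|x-y|^{2H}$.

\begin{defn}[Terrain model]
Let $B_1,\dots,B_n$ be uniform on $[0,1]^d$ and $\xi_1,\dots,\xi_n$ standard Gaussian in $\R^d$, all independent of each other and of $Z$. For $\varepsilon_n,\sigma_n\ge0$, not both zero, set
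\[R_i\coloneqq B_i+\varepsilon_nZ(B_i)+\sigma_n\xi_i .\]
The $B_i$ are the \emph{blue} points and the $R_i$ the \emph{red} points.
\end{defn}

For $d=1$ and $\varepsilon_n=0$ this is a Quarck model with uniform points and Gaussian shifts.

\section{The optimal error count}\label{sec:main}

\begin{defn}[Error count]
A \emph{rule} takes the unordered sets $\{B_i\}$ and $\{R_i\}$ and returns a bijection between them. It may be randomised and may depend on $H,\varepsilon_n,\sigma_n$. Its \emph{error count} $V_n$ is the number of $i$ such that $B_i$ is not matched with $R_i$.
\end{defn}

Call $\{i,j\}$ \emph{inverted} if $(B_i-B_j)\cdot(R_i-R_j)<0$. Inverted pairs are typically at a distance of order $\varrho_n$, and their number is about $m_n$, where
\begin{equation}\label{eq:m}
\varrho_n\coloneqq\max\big(\varepsilon_n^{1/(1-H)},\sigma_n\big),\qquad
m_n\coloneqq\frac{n^2}2\int_{\R^d}\Phi\bigg(-\frac{|z|}{\sqrt{\varepsilon_n^2|z|^{2H}+2\sigma_n^2}}\bigg)\dd z\asymp n^2\varrho_n^d ,
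\end{equation}
and $\Phi$ is the standard normal distribution function. Our main result says that, to first order, inverted pairs are the only obstruction.

\begin{theorem}[Optimal error count]\label{thm:main}
Consider the terrain model with $d\ge1$ and $H\in(0,1)$.
\begin{enumerate}[label=\rm(\roman*)]
\item Suppose $n\varrho_n^d\to0$ and take any rule. If $m_n\to m\in[0,\infty)$, then
$\liminf\P(V_n\ge2k)\ge\P(\Poiss(m)\ge k)$ for every $k$. If $m_n\to\infty$, then $V_n\ge(2-\oP(1))m_n$.
\item Suppose $n\varrho_n^d\to0$. The \emph{pyramid rule} of Section~\ref{sec:pyr}, which runs in polynomial time and does not use $H$, $\varepsilon_n$ or $\sigma_n$, satisfies
\begin{equation}\label{eq:opt}
\frac{V_n}2\xrightarrow{\ \mathcal D\ }\Poiss(m)\quad\text{if }m_n\to m<\infty,\qquad
\frac{V_n}{2m_n}\xrightarrow{\ \P\ }1\quad\text{if }m_n\to\infty .
\end{equation}
\item If $\liminf n\varrho_n^d>0$, every rule has $\liminf\E[V_n]/n>0$. If $n\varrho_n^d\to\infty$, every rule has $V_n/n\to1$ in probability.
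\end{enumerate}
\end{theorem}

Thus some rule has $\P(V_n=0)\to1$ if and only if $n^2\varrho_n^d\to0$, and some rule has $V_n=\oP(n)$ if and only if $n\varrho_n^d\to0$. The second condition allows shifts almost $n^{H/d}$ times larger than the spacing. The case $\varepsilon_n=0$ gives the sharp constant for independent Gaussian shifts. If moreover $d=1$, then $m_n=\frac12n^2\sigma_n\E|\xi_1-\xi_2|$, the parameter found in \cite{DLMS}.

We next compare the ERAP, by which we always mean a minimiser of the sum of squared distances, with this optimum.

\begin{theorem}[Range of validity of the ERAP]\label{thm:erap}
Consider the terrain model with $n\varrho_n^d\to0$, and let $V_n$ be the error count of the ERAP.
\begin{enumerate}[label=\rm(\roman*)]
\item If $d=1$, or if $\varepsilon_nn^{1/d}\to0$, then \eqref{eq:opt} holds.
\item If $d\ge2$ and $\varepsilon_nn^{1/d}\to\infty$, then $V_n/n\to1$ in probability.
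\item If $d\ge2$ and $\varepsilon_nn^{1/d}\to\alpha\in(0,\infty)$, then $\liminf\P(V_n\ge cn)>0$ for some $c>0$. If in addition $m_n$ is bounded, then also $\liminf\P(V_n=0)>0$.
\end{enumerate}
\end{theorem}

\begin{defn}
The noiseless model ($\sigma_n=0$) is \emph{at the critical scale} if $\varepsilon_n\sim a\,n^{-2(1-H)/d}$ for some $a>0$.
\end{defn}

At this scale $\varepsilon_nn^{1/d}\sim a\,n^{(2H-1)/d}$, so the two theorems give the following.

\begin{cor}[Transition at $H=1/2$]\label{cor}
Let $d\ge2$, and let the noiseless model be at the critical scale. Put
\[\mathfrak c_a\coloneqq\frac{\omega_d}4\,\E\big[|a\mathcal N|^{d/(1-H)}\big],\]
where $\omega_d$ is the volume of the unit ball and $\mathcal N$ is standard normal. For every $H$, the pyramid rule has $V_n/2\to\Poiss(\mathfrak c_a)$ in distribution, and this is optimal. The ERAP has the same limit if $H<1/2$, and mismatches $n-\oP(n)$ points if $H>1/2$. If $H=1/2$, it makes no error with probability bounded away from zero, and at least $cn$ errors with probability bounded away from zero.
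\end{cor}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:low} and~\ref{sec:pyr}, and Theorem~\ref{thm:erap} in Section~\ref{sec:erap}.

\section{Preliminary results}\label{sec:prelim}

We drop the index $n$ from the parameters and rescale to unit density. Let $N=n^{1/d}$, $\Lambda=[0,N]^d$, and
\[X_i=NB_i,\qquad Y_i=NR_i=X_i+U_i,\qquad U_i=u(X_i)+\vs\xi_i,\]
where $u(x)=N\varepsilon Z(x/N)$ and $\vs=N\sigma$. The field $u$ has the law of $sZ$ with $s=\varepsilon N^{1-H}$. Set
\[r=N\varrho=\max(s^{1/(1-H)},\vs),\qquad\bar s=\max(s,\vs),\qquad D(z)^2=s^2|z|^{2H}+2\vs^2 .\]
Then $r^d=n\varrho^d$ and $m_n\asymp nr^d$. Given $X=(X_i)$, the vector $U_i-U_j$ is centred Gaussian with covariance $D(X_i-X_j)^2\,\mathrm{Id}$. Constants $c,C>0$ may depend on $d$, $H$ and other fixed quantities, but not on $n$. ``With high probability'' means with probability tending to one.

\subsection{On the number of inverted pairs}

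Let $I_n$ be the number of inverted pairs.

\begin{lem}\label{lem:inv}
Suppose $r\to0$. If $m_n\to\infty$, then $I_n/m_n\to1$ in probability. If $m_n\to m<\infty$, the conditional law of $I_n$ given $Z$ converges in probability to $\Poiss(m)$.
\end{lem}

\begin{proof}
Blue points at $x$ and $x+\varrho z$ in $[0,1]^d$ are inverted exactly when $G<-b_n(z)$. Here $G$ is the component along $z$ of the difference of their shifts, normalised to be standard normal, and $b_n(z)=r|z|/D(rz)$. We have
\begin{equation}\label{eq:b}
\frac{|z|}{\sqrt{|z|^{2H}+2}}\le b_n(z)\le\max(|z|,|z|^{1-H}).
\end{equation}
This gives the order of $m_n$ stated in \eqref{eq:m}, and shows that $\Phi(-b_n)^{1/2}$ has an integrable majorant independent of $n$.

Let $p=\P(\{1,2\}\text{ inverted}\mid Z)$. As $\varrho\to0$, dominated convergence gives $\binom n2\E[p]\sim m_n$. Take two pairs with independent noise variables, located by $(x,z)$ and $(x',z')$, where $x\ne x'$ and $z,z'\neq0$ are fixed. The covariance of the two increments of $Z^a$ is a second difference of $\frac12|\cdot|^{2H}$ away from the origin, so it is $O(\varrho^2)$. The correlation of $G$ and $G'$ is therefore $O(\varrho^{2-2H})$, and the covariance of the two inversion indicators tends to zero. That covariance is also at most $\Phi(-b_n(z))^{1/2}\Phi(-b_n(z'))^{1/2}$ in absolute value. Integrating over $x,z,x',z'$ yields $\Var(p)=o(\varrho^{2d})$. Hence $\binom n2p/m_n\to1$ in $L^2$.

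Let $q=\P(\{1,2\}\text{ and }\{1,3\}\text{ inverted}\mid Z)$. By Cauchy--Schwarz, $\E[q]\le C\varrho^{2d}$. Given $Z$, indicators involving disjoint sets of indices are independent. Thus
\[\E[\Var(I_n\mid Z)]\le\E[n^2p+n^3q]\le C(m_n+m_n^2/n),\]
which proves the first claim. By the Chen--Stein bound \cite[Theorem~1]{AGG}, the conditional law of $I_n$ is within $Cn^3(p^2+q)$ of $\Poiss(\binom n2p)$ in total variation. This proves the second.
\end{proof}

In view of this lemma and Theorem~\ref{thm:main}(i), a rule satisfies \eqref{eq:opt} as soon as
\begin{equation}\label{eq:goal}
V_n\le2I_n+\oP(1+m_n).
\end{equation}

\subsection{On improving cycles}

For distinct indices $i_1,\dots,i_k$ with $k\ge2$ and $i_{k+1}=i_1$, write
\[\delta_l=X_{i_{l+1}}-X_{i_l},\qquad E=\sum_l|\delta_l|^2,\qquad S=\sum_l|\delta_l|\le\sqrt{kE}.\]
The cycle is \emph{improving} if matching each $Y_{i_l}$ with $X_{i_{l+1}}$ costs no more than matching it with $X_{i_l}$, that is, if $E\le2\sum_lU_{i_l}\cdot\delta_l$. These are the augmenting cycles of \cite{KNW}. Every point mismatched by the ERAP lies on one. Almost surely, the improving cycles of length two are the inverted pairs. For $K\le\infty$, let $T_K$ be the number of points lying on an improving cycle of length between $3$ and $K$.

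\begin{lem}\label{lem:cyc}
Suppose $r\to0$.
\begin{enumerate}[label=\rm(\alph*)]
\item For fixed $K<\infty$, we have $\E[T_K]=o(m_n)$.
\item There is $c_0=c_0(d)>0$ such that, if $\varepsilon N$ is bounded, then $T_\infty\ind\{\sup_\Lambda|u|\le c_0\}=\oP(m_n)$.
\end{enumerate}
\end{lem}

\begin{proof}
An improving cycle is a \emph{noise cycle}, meaning $E\le4\vs\sum\xi_{i_l}\cdot\delta_l$, or a \emph{terrain cycle}, meaning $E\le4\sum u(X_{i_l})\cdot\delta_l$.

Given $X$, the first inequality has probability at most $\exp(-E/(32\vs^2))$. Integrating over $\delta_1,\dots,\delta_{k-1}$, the expected number of points on noise cycles of length $k$ is at most $n(C\vs)^{d(k-1)}$. The sum over all $k\ge3$ is $O(nr^{2d})=o(m_n)$.

Since $\sum\delta_l=0$, we may subtract $u(X_{i_1})$ from each $u(X_{i_l})$ in the second inequality. Given $X$, the sum in it therefore has standard deviation at most $sS^{1+H}$, and the inequality has probability at most $\exp(-(E/r^2)^{1-H}/(32k^2))$. The same integration gives at most $C_knr^{d(k-1)}$ points on average. This proves (a).

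For (b), choose $c_0$ with $(16\pi c_0^2)^{d/2}=e^{-2}$. If $\sup_\Lambda|u|\le c_0$, a terrain cycle has $E\le4c_0\sqrt{kE}$, so $E\le16c_0^2k$. The expected number of $k$-cycles with the latter property is at most
\[ne^k\Big(\int_{\R^d}e^{-|\delta|^2/(16c_0^2)}\dd\delta\Big)^{k-1}=ne^{2-k}.\]
So with high probability none has $k>2\log n$. Also with high probability, $|u(X_i)-u(X_j)|\le s|X_i-X_j|^H\log n$ for all $i,j$. A terrain cycle then has $S^2/k\le E\le4sS^{1+H}\log n$, whence $S\le S_0\coloneqq(8s\log^2n)^{1/(1-H)}$. The expected number of points with two others within distance $S_0$ is at most $CnS_0^{2d}$. This is $o(nr^d)$, because $s^{1/(1-H)}\le r$ and $s\le CN^{-H}$.
\end{proof}

\subsection{On the independent part of the shifts}

The next lemma is a many-point form of local nondeterminism \cite{Pitt}, with a sharp constant in part (a). For $K\ge1$, let $\mathcal P$ be the set of pairs $p=\{i,j\}$, $i<j$, such that $z_p=X_i-X_j$ satisfies $r/K\le|z_p|\le Kr$, and the ball of radius $\sqrt r$ about their midpoint $c_p$ contains neither a third blue point nor the origin. For small $r$ these pairs are disjoint, and their midpoints are at least $\sqrt r/2$ apart. Call $i$ \emph{$\rho$-isolated} if the ball of radius $\rho$ about $X_i$ contains neither another blue point nor the origin.

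\begin{lem}\label{lem:ind}
Conditionally on $X$, the following representations hold in law. In each, the $\zeta$'s are independent standard Gaussian vectors, independent of the centred Gaussian family marked with a prime.
\begin{enumerate}[label=\rm(\alph*)]
\item Fix $\beta\in(0,1)$ and $K$, and let $r$ be small enough. Then $U_l=U_l'$ if $l$ belongs to no pair of $\mathcal P$, while for $p=\{i,j\}\in\mathcal P$,
\[U_i=U_i'+\tfrac12\sqrt{1-\beta}\,D(z_p)\zeta_p,\qquad U_j=U_j'-\tfrac12\sqrt{1-\beta}\,D(z_p)\zeta_p .\]
\item For $\rho\in(0,1)$, we have $u(X_i)=u_i'+cs\rho^H\zeta_i\ind\{i\text{ is $\rho$-isolated}\}$, with $c=c(d,H)$.
\end{enumerate}
\end{lem}

\begin{proof}
For a finitely supported signed measure $\nu$ of total mass zero, the spectral representation reads
$v(\nu)\coloneqq\Var(\int Z^1\dd\nu)=c_1\int|\hat\nu(\omega)|^2|\omega|^{-d-2H}\dd\omega$.
On $C_c^\infty(\R^d)$ take the inner product with norm
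\[\|\varphi\|_H^2=c_1^{-1}(2\pi)^{-2d}\int|\hat\varphi(\omega)|^2|\omega|^{d+2H}\dd\omega .\]
Fourier transforms of test functions are dense in $L^2(|\omega|^{d+2H}\dd\omega)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:dual}
v(\nu)=\sup_{\varphi\neq0}\Big(\int\varphi\dd\nu\Big)^2\Big/\|\varphi\|_H^2 .
\end{equation}
The norm is invariant under isometries and under $\varphi\mapsto\ell^H\varphi(\cdot/\ell)$. Away from the origin, the Fourier transform of $|\omega|^{d+2H}$ is a multiple of $|x|^{-2d-2H}$. Hence functions whose supports are at distance $\Delta>0$ satisfy
\begin{equation}\label{eq:far}
|\langle\varphi,\psi\rangle_H|\le C\|\varphi\|_{L^1}\|\psi\|_{L^1}\Delta^{-2d-2H}.
\end{equation}
Suppose the Gram matrix of a finite family $(\varphi_p)$ has operator norm at most $\Gamma$. Testing \eqref{eq:dual} with $\sum_p(\int\varphi_p\dd\nu)\varphi_p$ gives
\begin{equation}\label{eq:bessel}
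v(\nu)\ge\Gamma^{-1}\sum_p\Big(\int\varphi_p\dd\nu\Big)^2 .
\end{equation}

(a) Apply \eqref{eq:dual} to the difference of the unit masses at $\pm e_1/2$, and take odd parts. We obtain $\varphi$ with $\varphi(\pm e_1/2)=\pm\frac12$ and $\|\varphi\|_H^2<1/(1-\beta)$. Let $\varphi_p(x)=|z_p|^H\varphi(O_p(x-c_p)/|z_p|)$, where $O_p$ is orthogonal and $O_pz_p=|z_p|e_1$. For small $r$, this function equals $\pm\frac12|z_p|^H$ on the pair $p$, and vanishes at the other blue points and at the origin. By \eqref{eq:far}, the off-diagonal entries in a row of the Gram matrix have absolute sum at most
\[C\sum_{q\ne p}\big(r/|c_p-c_q|\big)^{2d+2H}\le Cr^{d+H}.\]
So we may take $\Gamma=1/(1-\beta)$. Given real numbers $b_l$, apply \eqref{eq:bessel} to the measure with mass $b_l$ at $X_l$ and mass $-\sum b_l$ at the origin. Adding the noise, and using $b_i^2+b_j^2\ge(b_i-b_j)^2/2$, we get
\[\Var\Big(\sum_lb_lU_l^1\,\Big|\,X\Big)\ge(1-\beta)\sum_{p=\{i,j\}\in\mathcal P}D(z_p)^2\,\frac{(b_i-b_j)^2}4 .\]
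The difference of the two sides is thus a covariance form. We use it for each of the $d$ independent coordinates of $U'$.

(b) For isolated $i$, use $\varphi_i(x)=\rho^H\varphi((x-X_i)/\rho)$, where now $\varphi(0)=1$ and $\varphi$ is supported in the ball of radius $1/4$. By \eqref{eq:far}, the Gram matrix has norm at most $C(d,H)$. Conclude from \eqref{eq:bessel} as before.
\end{proof}

\section{Arbitrary rules: Proof of Theorem \ref{thm:main}(i) and (iii)}\label{sec:low}

As in \cite{SO}, the lower bound comes from close pairs. Lemma~\ref{lem:ind} lets us make these pairs independent at a negligible cost.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Use Lemma~\ref{lem:ind}(a). Reveal $X$, $U'$ and, for each $p=\{i,j\}\in\mathcal P$, the unordered set $\{Y_i,Y_j\}$. This information determines the data. The midpoint of $Y_i,Y_j$ is a function of $X$ and $U'$, and
\[W_p\coloneqq Y_i-Y_j=\mu_p+\sqrt{1-\beta}\,D(z_p)\zeta_p,\qquad\mu_p\coloneqq z_p+U_i'-U_j' .\]
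So each $W_p$ is known up to its sign. The signs are conditionally independent, and the likelier one makes $W_p\cdot\mu_p$ positive. Let $J$ be the number of $p\in\mathcal P$ with $W_p\cdot\mu_p<0$.

There are two ways to match $\{X_i,X_j\}$ with $\{Y_i,Y_j\}$. Since a rule returns a bijection, at most one of them shares an edge with its output. Select that one, or either if there is none. If the selection is wrong, the rule mismatches both $i$ and $j$. Given the revealed information and the rule's own randomness, the selections are wrong independently, each with at least the probability of the less likely sign. Therefore $V_n/2$ stochastically dominates $J$.

It remains to compare $J$ with $I_n$. By \eqref{eq:b}, the expected number of inverted pairs at a distance outside $[r/K,Kr]$ is at most $\kappa_Km_n$, where $\kappa_K\to0$ as $K\to\infty$. Those excluded from $\mathcal P$ by a third point or by the origin contribute $O(r^{d/2}m_n)$. Given $X$, for $p\in\mathcal P$, the vectors $\mu_p-z_p$ and $W_p-z_p$ are centred Gaussian with covariances $\beta D(z_p)^2\mathrm{Id}$ and $D(z_p)^2\mathrm{Id}$. The ratio $D(z_p)/|z_p|$ lies in a compact subset of $(0,\infty)$ depending only on $K$. So the probability that $W_p\cdot\mu_p$ and $W_p\cdot z_p$ have different signs tends to zero uniformly as $\beta\to0$. Since $\E|\mathcal P|\le CK^dm_n$,
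\[\lim_{K\to\infty}\limsup_{\beta\to0}\limsup_{n\to\infty}\ \E|J-I_n|/m_n=0 .\]
Both claims now follow from Lemma~\ref{lem:inv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Here $\bar s$ is bounded below, and $\bar s\to\infty$ if $r\to\infty$. Fix a small $\rho$, a large $A$ and an integer $k\ge2$. By Lemma~\ref{lem:ind}(b), given $X$ and $u'$, the red points are independent. For $\rho$-isolated $i$, the point $Y_i$ is Gaussian with centre $X_i+u_i'$ and covariance $\tau^2\mathrm{Id}$, where $\tau\ge c\rho^H\bar s$ does not depend on $i$.

Let $\ell=N+sN^H$, so that $\E|X_i+u_i'|\le C\ell$. Cut $[-A\ell,A\ell]^d$ into at most $n/(Ak)$ cells of diameter $\Delta\le C_{A,k}\ell/N$. Form as many disjoint groups as possible, each of $k$ isolated indices whose centres lie in one cell. The expected fraction of indices left out is at most $C(\rho^d+1/A)$. Moreover
\[\Delta/\tau\le C_{A,k,\rho}\big(1/\bar s+N^{H-1}\big).\]
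Reveal $X$, $u'$, the groups, and all red points up to their order within each group.

Take first $k=2$. Any rule errs on a given group with probability at least $\Phi(-\Delta/(\sqrt2\tau))$, which is bounded below. This proves the first claim.

If $r\to\infty$, then $\Delta/\tau\to0$. The joint law of the red points of a group is within $k\Delta/\tau$ in total variation of that of $k$ i.i.d.\ points. For i.i.d.\ points, each blue point of the group is matched correctly with probability at most $1/k$. Hence $\liminf\E[V_n]/n\ge(1-C\rho^d-C/A)(1-1/k)$. Let $\rho\to0$ and $A,k\to\infty$.
\end{proof}

\section{The pyramid rule: Proof of Theorem \ref{thm:main}(ii)}\label{sec:pyr}

In this section, distances are taken in the maximum norm $\|\cdot\|$, except in the ERAP cost.

\subsection{Framework}

We test translations on small cubes. One such cube may accept many wrong translations, so we pool the tests along a dyadic tree and allow each subcube some freedom of motion. This way of pooling is borrowed from the DeepMatching algorithm of Revaud, Weinzaepfel, Harchaoui and Schmid \cite{RWHS}.

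A side $L$ is \emph{admissible} if $L=2^{-j}N\ge1$ for an integer $j\ge0$. Fix such an $L$ and put $\eta=L^{-2}$. A \emph{cube} means a dyadic subcube of $\Lambda$ of side at least $L$, and a \emph{leaf} is a cube of side $L$. A cube $Q$ has side $L_Q$, centre $c_Q$, and contains $M_Q$ leaves. Its grid of translations is $\mathbb G_Q=\eta\mathbb Z^d$ if $Q$ is a leaf, and $\mathbb G_Q=L_Q\mathbb Z^d$ otherwise.

\paragraph{Scores.}
A leaf $Q$ \emph{accepts} $t\in\mathbb G_Q$ if
\begin{itemize}[nosep]
\item $Q$ contains at least $L^d/2$ blue points;
\item for each blue $x\in Q$ there is a red point within $\eta$ of $x+t$;
\item at most $L^{2d}$ red points lie within $\eta$ of $Q+t$.
\end{itemize}
Let $S_Q(t)$ be the indicator of acceptance. For any other cube $Q$ and $t\in\mathbb G_Q$, set
\[S_Q(t)=\sum_{Q'\text{ child of }Q}\ \max\big\{S_{Q'}(t'):t'\in\mathbb G_{Q'},\ \|t'-t\|\le2L_Q\big\}.\]
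A \emph{configuration rooted at $(Q,t)$} is a choice of $t_P\in\mathbb G_P$ for all cubes $P\subseteq Q$, with $t_Q=t$ and $\|t_{P'}-t_P\|\le2L_P$ for each child $P'$ of $P$. Then $S_Q(t)$ is the largest number of accepting leaves in such a configuration. All translations in it lie within $4L_Q$ of $t$.

\paragraph{Descent.}
Let $\hat t_\Lambda$ maximise $S_\Lambda$. If $Q$ is a child of $P$, let $\hat t_Q$ maximise $S_Q$ among the grid points within $6L_P$ of $\hat t_P$. The \emph{prediction} for a blue point $x$ in a leaf $Q$ is $x+\hat t_Q$.

\paragraph{Local assignment.}
Link red points at distance at most $4\eta$, and call the connected components \emph{clusters}. Send each blue point to the cluster of the red point nearest to its prediction. In every cluster that receives as many blue points as it has red points, solve the ERAP. Match the remaining points arbitrarily. Let $V^{(L)}$ be the resulting error count.

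\paragraph{Choice of the side.}
Say that $L$ \emph{passes} if $\max_tS_\Lambda(t)\ge M_\Lambda/2$. Let $\hat L$ be the largest admissible side that passes. The \emph{pyramid rule} runs the three steps with the largest admissible $L\le\hat L^{1/3}$. If these sides do not exist, it returns any bijection.

\medskip
A leaf accepts at most $3^dn$ translations, and they can be listed from any one of its blue points. Also, $S_Q$ vanishes unless $t$ is within $4L_Q$ of a translation accepted by a leaf of $Q$. There are $O(\log n)$ admissible sides and $O(n)$ cubes for each. So the rule needs polynomially many arithmetic operations.

\subsection{On false acceptances}

An acceptance of $t$ by a leaf $Q$ is \emph{false} if at least $L^d/4$ points $X_i\in Q$ have $\|U_i-t\|>\eta$. Otherwise it is \emph{true}, and then at least $L^d/4$ points $X_i\in Q$ have $\|U_i-t\|\le\eta$. A cube $Q$ is \emph{deceptive} if some configuration rooted at some $(Q,t)$ with $\|t-u(c_Q)\|\le23L_Q$ contains at least $M_Q/4$ false acceptances.

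The next bound holds for every realisation of the terrain, so long-range correlations play no part in it. The red points depend on the blue ones, and we deal with this by the random splitting used in decoupling inequalities \cite{dlPG}.

\begin{lem}\label{lem:false}
There is $L_0=L_0(d)$ such that, for every admissible $L\ge L_0$ and every cube $Q$,
\[\P(Q\text{ is deceptive}\mid Z)\le\exp(-M_QL^d/8).\]
\end{lem}

\begin{proof}
Condition on $Z$. Fix distinct leaves $Q_1,\dots,Q_M$ and translations $t_1,\dots,t_M$. Let $\mathcal A$ be the event that each $Q_l$ accepts $t_l$ falsely. We first show that
\begin{equation}\label{eq:A}
\P(\mathcal A\mid Z)\le e^{-ML^d}.
\end{equation}
On $\mathcal A$ we can select $h=\lceil ML^d/4\rceil$ indices $i$, each with $X_i$ in some $Q_l$ and with a \emph{witness} $j\ne i$ such that $\|X_i+t_l-Y_j\|\le\eta$. Declare each index \emph{free} or \emph{frozen} by an independent fair coin. The number of selected indices that are free and have a frozen witness lies in $[0,h]$ and has mean $h/4$. So it is at least $h/8$ with probability at least $1/7$.

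Now condition only on the coins and on $(X_j,\xi_j)$ for frozen $j$. Keep those $l$ for which at most $L^{2d}$ frozen red points lie within $\eta$ of $Q_l+t_l$. On $\mathcal A$, every $l$ is kept. Let $\mathcal D$ be the union, over the kept $l$, of the sets of $x\in Q_l$ such that $x+t_l$ is within $\eta$ of a frozen red point. Its volume is at most $ML^{2d}(2\eta)^d=2^dM$. The free blue points are still independent and uniform on $\Lambda$, which has volume $n$. With $k=\lceil h/8\rceil$, the probability that at least $k$ of them fall in $\mathcal D$ is at most $(e2^dM/k)^k$. Hence
\[\tfrac17\,\P(\mathcal A\mid Z)\le(CL^{-d})^{ML^d/32},\]
which gives \eqref{eq:A} for large $L$.

Finally we count configurations, choosing translations from the root downwards. There are at most $C(L/\eta)^d=CL^{3d}$ choices at each leaf, and at most $C$ at each of the fewer than $M_Q$ other cubes. There are at most $2^{M_Q}$ sets of leaves. By \eqref{eq:A}, the probability in the statement is at most $(CL^{3d})^{M_Q}e^{-M_QL^d/4}$, and the lemma follows.
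\end{proof}

\subsection{On the descent}

Put $L_*=\min(N,\bar s^{-1/4})$, which tends to infinity when $r\to0$. In this subsection $L$ is admissible, larger than a suitable constant, and at most $L_*$. In particular $s,\vs\le L^{-4}$.

For a leaf $Q$ let $g_Q(x)=\frac\eta4\max(1,\|x-c_Q\|/L)$. Call $Q$ \emph{regular} if
\begin{enumerate}[label=(R\arabic*),nosep]
\item $\|u(x)-u(c_Q)\|\le g_Q(x)$ for all $x\in\Lambda$, and $\|\vs\xi_i\|\le g_Q(X_i)$ for all $i$;
\item $Q$ contains at least $L^d/2$ blue points, and at most $L^{2d}$ blue points lie within $2L$ of $c_Q$.
\end{enumerate}
A cube is \emph{fair} if at least half of its leaves are regular. Let $t_Q^*$ be a point of $\mathbb G_Q$ nearest to $u(c_Q)$.

\begin{lem}\label{lem:reg}
Each leaf is regular with probability at least $1-Ce^{-cL}$. For each cube $Q$, the score $S_Q(t_Q^*)$ is at least the number of regular leaves in $Q$.
\end{lem}

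\begin{proof}
The supremum of $\|u(x)-u(c_Q)\|$ over $\|x-c_Q\|\le2^{j+1}L$ has the law of $s(2^{j+1}L)^H\mathcal M$, where $\mathcal M=\sup_{\|x\|\le1}\|Z(x)\|$ has Gaussian tails. So the first part of (R1) fails with probability at most $\sum_{j\ge0}\P(\mathcal M>2^{j(1-H)}L/8)$. The second part fails with probability at most $\int\P(\|\xi_1\|>L^4g_Q(x))\dd x$. Both are at most $Ce^{-cL}$. Chernoff's bound handles (R2).

By (R1), if a cube $P$ contains a regular leaf, then
\begin{equation}\label{eq:osc}
\{u(x):x\in P\}\cup\{U_i:X_i\in P\}\quad\text{has diameter at most }\eta L_P/L\le L_P/2 .
\end{equation}
Let $Q$ be a regular leaf. Each $X_i\in Q$ has $\|U_i-t_Q^*\|\le\frac\eta4+\frac\eta4+\frac\eta2=\eta$. If $\|X_j-c_Q\|>2L$, then (R1) gives $\|Y_j-c_Q-u(c_Q)\|>L$, so $Y_j$ is not within $\eta$ of $Q+t_Q^*$. With (R2), this shows that $Q$ accepts $t_Q^*$. If a larger cube $P$ contains a regular leaf, \eqref{eq:osc} gives $\|t_{P'}^*-t_P^*\|\le2L_P$ for every child $P'$. The second claim follows by induction.
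\end{proof}

\begin{prop}\label{prop:pred}
The expected number of $i$ whose prediction is farther than $2\eta$ from $Y_i$ is at most $Cne^{-cL}$.
\end{prop}

\begin{proof}
Call a leaf \emph{lost} if some cube containing it, possibly the leaf itself, is unfair or deceptive. Fix a leaf that is not lost. We show, from $\Lambda$ downwards, that each cube $Q$ containing it satisfies
\begin{equation}\label{eq:ind}
\|\hat t_Q-u(c_Q)\|\le5L_Q .
\end{equation}
We first check that
\begin{equation}\label{eq:pre}
S_Q(\hat t_Q)\ge M_Q/2\qquad\text{and}\qquad\|\hat t_Q-u(c_Q)\|\le23L_Q .
\end{equation}
For $Q=\Lambda$, the first bound is Lemma~\ref{lem:reg}. For the second, note that an accepted translation is within $\eta$ of some $Y_j-X_i=U_j+X_j-X_i$. Hence
\begin{equation}\label{eq:root}
\max_j\|U_j-u(c_\Lambda)\|\le N\ \text{ and }\ S_\Lambda(t)>0\quad\Longrightarrow\quad\|t-u(c_\Lambda)\|\le7N,
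\end{equation}
and the condition on the $U_j$ holds by \eqref{eq:osc}.

Now let $Q$ have a parent $P$ satisfying \eqref{eq:ind}. By \eqref{eq:osc}, $\|t_Q^*-\hat t_P\|\le L_P/4+L_P/2+5L_P\le6L_P$. So $t_Q^*$ competes in the definition of $\hat t_Q$, and Lemma~\ref{lem:reg} gives the first bound. Also $\|\hat t_Q-u(c_Q)\|\le6L_P+5L_P+L_P/2=23L_Q$. This proves \eqref{eq:pre}.

As $Q$ is not deceptive, an optimal configuration rooted at $(Q,\hat t_Q)$ contains a true acceptance, of some $t'$. Then $\|U_i-t'\|\le\eta$ for some $X_i\in Q$, and $\|t'-\hat t_Q\|\le4L_Q$. With \eqref{eq:osc}, this gives \eqref{eq:ind}. When $Q$ is the leaf itself, $t'=\hat t_Q$, and \eqref{eq:osc} gives $\|U_j-\hat t_Q\|\le2\eta$ for all $X_j\in Q$. Thus inaccurate predictions occur only in lost leaves.

The maximal unfair cubes are disjoint, and more than half of the leaves of each are irregular. So they contain at most twice as many leaves as there are irregular leaves. By Lemmas~\ref{lem:false} and~\ref{lem:reg}, the expected fraction of lost leaves is at most
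$Ce^{-cL}+\sum_{j\ge0}\exp(-2^{jd}L^d/8)\le Ce^{-cL}$.
The number of blue points in a leaf has second moment at most $2L^{2d}$, so Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Conclusion}

\begin{lem}\label{lem:side}
If $r\to0$, then with high probability the side used by the pyramid rule lies in $[L_*^{1/3}/4,\,L_*]$.
\end{lem}

\begin{proof}
It suffices to show that $L_*/2\le\hat L\le\bar s^{-3/4}$. For the largest admissible $L\le L_*$, the cube $\Lambda$ is fair with high probability, by Lemma~\ref{lem:reg} and Markov's inequality. So this side passes.

Consider the $O(\log n)$ admissible sides $L>\bar s^{-3/4}$. For each, $\Lambda$ is deceptive with probability at most $e^{-n/8}$, by Lemma~\ref{lem:false}. Also, $\max_j\|U_j-u(c_\Lambda)\|\le N$ with high probability. Outside these exceptional events, \eqref{eq:root} shows that $L$ can pass only if a quarter of the leaves have a true acceptance. There are then at least $cnL^d$ pairs $i\ne j$ with $\|X_i-X_j\|\le L$ and $\|U_i-U_j\|\le2\eta$. Since $D(z)\ge\bar s$ for $|z|\ge1$, the expected number of such pairs is at most $Cn(1+L^d(\eta/\bar s)^d)$. So this has probability at most $C(L^{-d}+(L^2\bar s)^{-d})$. The sum over the sides in question is $O(\bar s^{d/2})$.
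\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix an integer $K>6/(1-H)$ and an admissible $L\in[L_*^{1/3}/4,L_*]$. If the prediction for $X_i$ is within $2\eta$ of $Y_i$, then $X_i$ is sent to the cluster of $Y_i$. Any other blue point disturbs at most two clusters: that of its partner and the one it is sent to. An undisturbed cluster receives exactly its own blue points. If it has at most $K$ points, its errors lie on improving cycles of length at most $K$. Hence
\[V^{(L)}\le2I_n+T_K+F_L,\]
where $F_L$ is $2K$ times the number of inaccurate predictions, plus the number of red points in clusters of more than $K$ points.

If $Y_i$ lies in such a cluster, then $K$ other red points lie within $4K\eta$ of it. One possibility is that $K$ other blue points lie within $8K\eta$ of $X_i$, which has probability at most $(16K\eta)^{dK}$. Otherwise some $j$ has $\|X_j-X_i\|>\eta$ and $\|U_j-U_i\|\ge\|X_j-X_i\|/2$. As $D(z)\le2L^{-4}\max(1,|z|^H)$, this has probability at most
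\[C\int_{\|z\|>\eta}\exp\big(-c|z|^2/D(z)^2\big)\dd z\le Ce^{-cL}.\]
Together with Proposition~\ref{prop:pred}, this gives $\E[F_L]\le CnL^{-2dK}$. We sum over the admissible sides in the interval, and use $\bar s\le r^{1-H}$:
\[\sum_L\E[F_L]\le CnL_*^{-2dK/3}\le Cn\big(n^{-2K/3}+r^{dK(1-H)/6}\big)=o(1+m_n).\]
Lemmas~\ref{lem:cyc}(a) and~\ref{lem:side} now give \eqref{eq:goal}.
\end{proof}

\begin{remark}[Deterministic terrain]\label{rem:det}
Let $Z$ be instead any fixed field with $|Z(x)-Z(y)|\le|x-y|^H$, and suppose $n\varrho_n^d\to0$. Run the three steps with the largest admissible $L\le L_*$, a choice which uses the parameters. The first part of (R1) then holds for every leaf. Terrain cycles of length at most $K$ have $S\le C_Kr$. In the bound on large clusters, the terrain contributes at most $\|X_j-X_i\|/4$ to $\|U_j-U_i\|$. The same proof therefore gives $\E[V^{(L)}]\le Cn^2\varrho_n^d+o(1)$, uniformly over such fields.
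\end{remark}

\section{The ERAP: Proof of Theorem \ref{thm:erap}}\label{sec:erap}

Put $\alpha_n=\varepsilon N$, so that $u(X_i)=\alpha_nZ(B_i)$. For a permutation $\pi$ let $\delta_i^\pi=X_{\pi(i)}-X_i$. Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm in $L^2$ of the empirical measure of the $B_i$. The ERAP minimises $\|\delta^\pi-U\|_n$, and its errors are the $i$ with $\delta_i^\pi\ne0$.

The ERAP fails because a permutation of the blue points can imitate the divergence-free part of the shifts. This is a discrete form of the linearisation of Brenier's polar factorisation \cite{Bre}. Let $\mathcal S$ be the set of smooth divergence-free fields with compact support in $(0,1)^d$.

\begin{lem}\label{lem:flow}
Let $d\ge2$ and $\psi\in\mathcal S$. There is $C=C(\psi)$ such that, for $C\le\lambda\le N$,
\[\E\Big[\min_\pi\|\delta^\pi/\lambda-\psi\|_n^2\Big]\le C\big(\lambda^{-1/3}+\lambda^2/N^2\big).\]
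\end{lem}

\begin{proof}
Let $F$ be the flow of $\psi$ at time $\lambda/N$, rescaled to $\Lambda$. It preserves volume, and $F(x)=x+\lambda\psi(x/N)+O(\lambda^2/N)$.

Cut $\Lambda$ into equal cells of side $\ell\in[\sqrt\lambda,2\sqrt\lambda]$. Call a cell \emph{full} if it has at least $k=\lfloor\ell^d-\ell^{2d/3}\rfloor$ blue points, and pick $k$ points in each full cell. By Chebyshev's inequality, a cell fails to be full with probability at most $\theta=\ell^{-d/3}\le\lambda^{-1/3}$. The expected number of unpicked points is at most $3\theta n$. We leave them fixed.

Let $G$ be the union of the full cells, and $F_G$ the first-return map of $F$ to $G$, which preserves volume on $G$. To picked points $x$ in a cell $Q$ and $y$ in a cell $Q'$, give the weight $|Q\cap F_G^{-1}Q'|/(k\ell^d)$. This matrix is doubly stochastic. By Birkhoff's theorem, some permutation of the picked points does at least as well as these weights, so
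\[\sum_{i\text{ picked}}|\delta_i^\pi-\lambda\psi(B_i)|^2\le2\int_G|F_G(z)-F(z)|^2\dd z+Cn\big(\ell^2+\lambda^4/N^2\big).\]
Let $\Delta=\lambda\sup|\psi|+\sqrt d\,\ell$, and let $j\ge0$ be an integer. If $|F_G(z)-F(z)|>j\Delta$, then the deterministic orbit $F(z),F^2(z),\dots$ visits at least $j+1$ distinct cells, and none of the first $j+1$ is full. Multinomial counts are negatively associated \cite{JP}, so this has probability at most $\theta^{j+1}$. The integral thus has expectation at most $C\theta\lambda^2n$. Add the unpicked points and divide by $n\lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erap}]
(i) For $d=1$ the ERAP matches the points in increasing order. A point in no inverted pair keeps its rank, so $V_n\le2I_n$. In any dimension, $V_n\le2I_n+T_\infty$. If $\alpha_n\to0$, then $\sup_\Lambda|u|\to0$, and Lemma~\ref{lem:cyc}(b) gives \eqref{eq:goal}.

For the other parts, let $\mathbf a=\delta^\Pi/\alpha_n$, where $\Pi$ solves the ERAP. Since $\vs/\alpha_n\to0$,
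\begin{equation}\label{eq:a}
\|\mathbf a-Z\|_n\le\min_\pi\|\delta^\pi/\alpha_n-Z\|_n+\oP(1).
\end{equation}
By \eqref{eq:dual}, every $\psi\in\mathcal S$ belongs to the Cameron--Martin space of $Z$. We use two standard consequences \cite{Bog}. First, every uniform ball on $[0,1]^d$ about $\psi$ has positive probability. Second, if $\psi\ne0$, then $Z=\zeta\psi+Z'$, with $\zeta$ a nondegenerate real Gaussian variable independent of $Z'$.

(ii) The space $L^2([0,1]^d;\R^d)$ is the orthogonal sum of the closure of $\mathcal S$ and the closure of the gradients of smooth functions \cite[Chapter~I, Theorem~1.4]{Tem}. Write $Z=w+g$ accordingly.

Almost surely, $w\neq0$ almost everywhere. Indeed, for $\psi\in\mathcal S\setminus\{0\}$ we have $w=\zeta\psi+w'$, with $w'$ independent of $\zeta$. The sets $\{\psi\ne0,\ \zeta\psi+w'=0\}$ are disjoint for distinct values of $\zeta$, so all but countably many are null. Since $d\ge2$, countably many sets $\{\psi\neq0\}$ cover $(0,1)^d$.

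Now condition on $Z$. We have $\alpha_n\to\infty$ and $\alpha_n/N=\varepsilon\to0$. Approximating $w$ by elements of $\mathcal S$, Lemma~\ref{lem:flow}, \eqref{eq:a} and the law of large numbers give
\[\|\mathbf a-Z\|_n\le\|g\|_{L^2}+\oP(1).\]
In particular $\|\mathbf a\|_n$ is bounded in probability. For smooth $\varphi$, expand the identity $\sum_i(\varphi(B_i+\varepsilon\mathbf a_i)-\varphi(B_i))=0$ to get $\langle\mathbf a,\nabla\varphi\rangle_n=O(\varepsilon\|\mathbf a\|_n^2)$. By approximation, $\langle\mathbf a,g\rangle_n\to0$ in probability. Also $\langle w,g\rangle_n\to0$. Therefore
\[\|\mathbf a-Z\|_n^2=\|\mathbf a-w\|_n^2+\|g\|_{L^2}^2+\oP(1),\]
and so $\|\mathbf a-w\|_n\to0$. As $w\ne0$ almost everywhere, only $\oP(n)$ indices have $\mathbf a_i=0$.

(iii) Take $\psi\in\mathcal S$ with $\|\psi\|_{L^2}=1$, and a large constant $A\ge8$. By Lemma~\ref{lem:flow} with $\lambda=A\alpha_n$, for large $n$ we have $\min_\pi\|\delta^\pi/\alpha_n-A\psi\|_n\le A/4$ with probability at least $1/2$. Independently of this, $\sup_{[0,1]^d}|Z-A\psi|\le1$ with positive probability. On both events, \eqref{eq:a} gives
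\[\frac{V_n}n\,\big(A\sup|\psi|+1\big)^2\ge\|Z\|_n^2-\|\mathbf a-Z\|_n^2\ge(A-1)^2-(A/4+1)^2-\oP(1).\]
This proves the first claim.

For the second, pass to a subsequence along which $m_n\to m$. The event $\mathcal E=\{\sup_{[0,1]^d}|Z|\le c_0/(2\alpha)\}$ has positive probability. Lemmas~\ref{lem:inv} and~\ref{lem:cyc}(b) give $\liminf\P(V_n=0)\ge e^{-m}\,\P(\mathcal E)$.
\end{proof}

\section{Discussion}

The simulations in \cite{DLMS} suggested that independent shifts are a worst case. In the terrain model the difference appears in the exponent. Independent shifts of size $\varepsilon$ force of order $n^2\varepsilon^d$ errors, while terrain of the same size forces only of order $n^2\varepsilon^{d/(1-H)}$, as long as these numbers are $o(n)$. In dimension one, sorting already obtains this gain. In higher dimension the ERAP loses it once the shifts are much larger than the spacing, and the pyramid rule keeps it for as long as any rule can make $o(n)$ errors.

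Several cases are not settled here. When $n\varrho_n^d$ tends to a positive constant, we show that the expected fraction of errors is positive, but we do not find its value. Nor do we know whether a positive fraction of the points can always be matched in that regime.

Our lower bounds use that the terrain moves points in every direction. For parallax along a single axis in the plane, Remark~\ref{rem:det} gives an upper bound, but a rule that exploits the nearly conserved coordinate can do better. Finally, we have assumed uniform points, all visible in both images. Hidden points create errors that do not come from inverted pairs, and their optimal count remains to be found.

\end{document}
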